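# A Short Proof of the Finiteness of a Simplicial Branch-and-Bound Algorithm for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Thoai proposed a simplicial branch-and-bound algorithm which combines local searches, concavity cuts at vertices of the feasible polytope and updates of the objective function. They proved that, under a normal subdivision strategy, it is finite for every concave function on $R^n$. A shorter, self-contained proof is given here. The upper bound, the objective function and the polytope can change only finitely often, and in an infinite run a single application of normality would force one more change. No convergence theorem is needed. The argument also shows that, if all cuts are generated with the original objective function, the simplices may be selected in any order.

**Key words:** Concave minimization, Branch-and-bound, Finite termination, Concavity cuts, Normal subdivisions.

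## 1. Introduction

The subject of this paper is the exact solution of the problem

$$\min\{f(x):\ x\in P\}, \tag{1.1}$$

where $P=\{x\in R^n:\ a_jx\le b_j,\ j=1,\dots,m\}$ is a nonempty polytope and $f:R^n\to R$ is concave. We write $f^*$ for the optimal value and $V(\cdot)$ for the vertex set of a polytope. By concavity, $f^*$ is attained in $V(P)$.

Simplicial branch-and-bound algorithms for (1.1) go back to Horst [4], and concavity cuts and normal subdivisions to Tuy [10, 11]; see [5] for a general account. A convergent algorithm of this type need not stop when an exact solution is required [6, Observation 1]. Finite algorithms have been designed with simplices [2, 3, 7, 8], with rectangles for separable functions [9], and for more general problems having a vertex solution [1]. Locatelli and Thoai [6] obtain finiteness by adding local searches, cuts at vertices of $P$ and updates of the objective function to the basic simplicial algorithm. Their main result [6, Theorem 2] states that the resulting algorithm is finite for every concave $f$ and every normal subdivision strategy.

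The only proof of this result known to us is the original one. It has three parts: the value $f^*$ is reached; under each of the first two objective functions the algorithm stops or moves on; under the third it stops. Each part reduces the run to that of an auxiliary algorithm. It then appeals either to a separate proposition on the detection of an optimum or to the convergence theorem for normal simplicial algorithms [5, Theorem VII.8].

The proof given here fixes all the varying data at once and then applies normality to a single simplex. The three parts, the auxiliary algorithm and the convergence theory all disappear. The algorithm is entirely due to [6]. So are three ingredients of the proof: cuts preserve the points better than the incumbent, cuts can be counted by vertices of $P$, and there is a gap between the best and the second best vertex value. The extraction of an infinite nested sequence of simplices is standard [5]. Our contribution is the direct argument which combines them.

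The algorithm is recalled in Section 2 and the theorem is proved in Section 3. Section 4, which is not needed for that proof, adapts the argument to some variants of the algorithm.

## 2. The simplicial algorithm with local searches and cuts

Three data vary during a run: an upper bound $UB$, a polytope $Q$ obtained from $P$ by adding cuts, and an objective function $h$, which is one of

$$h_0=f,\qquad h_1=f+g,\qquad h_2=f+\tilde g .$$

Here $g(x)$ is the minimum of $\sum_{j\in J}(b_j-a_jx)$ over all sets $J$ of $n$ indices. The function $\tilde g(x)$ is the same minimum over those $J$ for which the vectors $a_j$, $j\in J$, are linearly independent. Both are concave, being minima of affine functions. On $P$ we have $0\le g\le\tilde g$, and $\tilde g(x)=0$ exactly when $n$ independent constraints are active at $x$, that is, when $x\in V(P)$. Therefore

$$f=h_0\le h_1\le h_2\ \text{ on } P,\qquad h_2=f\ \text{ on } V(P),\qquad h_2>f\ \text{ on } P\setminus V(P). \tag{2.2}$$

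The bound of a simplex $S=[v_0,\dots,v_n]$ is

$$\beta(S)=\min\Big\{\sum_{i=0}^n\lambda_ih(v_i):\ \sum_{i=0}^n\lambda_iv_i\in Q,\ \sum_{i=0}^n\lambda_i=1,\ \lambda\ge0\Big\}. \tag{2.3}$$

If $S\cap Q=\emptyset$, then $\beta(S)=+\infty$. Otherwise $\omega(S)\in S\cap Q$ denotes the point $\sum_i\lambda_iv_i$ given by an optimal solution. The concavity of $h$ yields

$$\beta(S)\le h(x)\qquad\forall\,x\in S\cap Q. \tag{2.4}$$

A *local search* from $x\in Q$ returns a vertex $y$ of $Q$ with $h(y)\le h(x)$. In [6] this vertex is also no worse than its neighbors, which serves to construct the cuts but is not used below. We denote by $G$ the set of points $y$ returned by the local searches so far for which $h(y)=UB$, with the current $h$ and $UB$.

A *concavity cut* at a vertex $v$ of $Q$ is an inequality $\pi(x-v)\ge1$ such that

$$x\in Q,\quad \pi(x-v)\le1\quad\Rightarrow\quad h(x)\ge UB. \tag{2.5}$$

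Note that $v$ violates it. The cut is *generated with $f$* if (2.5) holds with $f$ in place of $h$, which is a stronger condition by (2.2). Both kinds of cuts are allowed, and it does not matter how they are computed.

**ALGORITHM 1**

1. Choose $\delta>0$ and a simplex $S_0\supseteq P$. Set $h=f$, $Q=P$ and $\mathcal M=\mathcal P=\{S_0\}$. Run a local search from a point of $P$ and let $UB$ be the value of the vertex returned.
2. Solve (2.3) for each $S\in\mathcal P$. Run a local search from each $\omega(S)$, $S\in\mathcal P$, with $h(\omega(S))\le UB+\delta$. Let $\gamma$ be the least value of $h$ at the vertices returned ($\gamma=+\infty$ if there are none). If $\gamma>UB$, go to Step 6.
3. If $\gamma<UB$, set $UB=\gamma$, $h=f$, $Q=P$, and go to Step 5.
4. (Here $\gamma=UB$.) While $G\not\subseteq V(P)$ and $h\neq h_2$, replace $h$ by the next function in the list $h_0,h_1,h_2$.
5. If $G$ contains a vertex of $P$ lying in $Q$, select one and add a concavity cut at it to the description of $Q$. In any case, recompute $\beta(S)$ for all $S\in\mathcal M$.
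6. Delete from $\mathcal M$ every $S$ with $\beta(S)\ge UB$. If $\mathcal M=\emptyset$, stop.
7. Select a simplex of $\mathcal M$ with least bound. Subdivide it, according to the given strategy, into a finite family $\mathcal P$ of simplices covering it, and replace it in $\mathcal M$ by these. Begin a new iteration at Step 2.

**REMARK 1** This is Algorithm 3 of [6], with $Q$ for $P_k$ and $G$ for $GM_k^h$. Two details deserve mention.

(i) Step 4d of [6] selects a point of $G\cap V(Q)$ and notes that it is a vertex of $P$. The proof in [6] relies on this, and we have written it into Step 5. We return to this requirement in Section 4.

(ii) In [6] the algorithm also stops if, after an update of $UB$, no simplex in the list has a bound below $UB$. This test can only shorten a run, and the proof of Observation 2 below shows that it cannot succeed while $UB>f^*$.

The next definition is [6, Definition 1], applied to the current objective function as in the proof of [6, Theorem 2].

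**DEFINITION 1** A subdivision strategy is *normal* if, whenever $h$ and $Q$ remain fixed from some iteration on, every infinite nested sequence $\{S_t\}$ of simplices generated by it satisfies

$$\liminf_{t\to\infty}\ \big[h(\omega(S_t))-\beta(S_t)\big]=0. \tag{2.6}$$

## 3. Finiteness of the algorithm

We first check that the cuts and the deletions are valid.

**OBSERVATION 1** *At any moment, every $x\in P$ with $h(x)<UB$ satisfies strictly all the cuts defining $Q$. Moreover, $UB$ is the value of $f$ at a vertex of $P$.*

*Proof.* When $UB$ is set, in Step 1 or 3, there are no cuts. Until $UB$ is set again, $h$ can only increase on $P$, so the set of points $x$ in question can only shrink. When a cut is added, such a point lies in $Q$ by induction, and hence satisfies the new cut strictly by (2.5). This proves the first claim.

The second claim is clear in Step 1. In Step 3 the new value of $UB$ is $h(y)$, where $y\in V(Q)$ and $h(y)$ is below the old value. By the first claim no cut is active at $y$. Thus $y\in V(P)$, and $h(y)=f(y)$ by (2.2). □

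**OBSERVATION 2** *The algorithm can stop only with $UB=f^*$, and every simplex selected in Step 7 satisfies $\beta(S)\le f^*$.*

*Proof.* If $UB=f^*$, a selected simplex has $\beta(S)<f^*$ because it survived Step 6. Suppose that $UB>f^*$, and let $x^*$ be an optimal vertex of $P$. At all times so far $h(x^*)=f^*<UB$, so $x^*\in Q$ by Observation 1. By (2.4), every bound computed for a simplex containing $x^*$ has been at most $f^*$, and no such simplex has been deleted in Step 6. Hence $\mathcal M$ contains one. Thus the algorithm does not stop, and the least bound is at most $f^*$. □

We can now prove the theorem of Locatelli and Thoai.

**THEOREM 1** *Let $f:R^n\to R$ be concave and let the subdivision strategy be normal. Then Algorithm 1 stops after finitely many iterations, with $UB=f^*$.*

*Proof.* By Observation 2 only finiteness has to be shown, so assume that the run is infinite. By Observation 1, $UB$ is lowered only finitely often. After that, $h$ is changed at most twice, and at most $|V(P)|$ cuts are added, since each removes a vertex of $P$ from $Q$. Hence $UB$, $h$ and $Q$ remain fixed from some iteration $K$ on. Since $V(Q)$ is finite and $h\ge f^*$ on $Q$, there is $\eta\in(0,\delta]$ such that

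$$y\in V(Q),\quad h(y)<f^*+\eta\quad\Rightarrow\quad h(y)=f^*. \tag{3.7}$$

Starting from $S_0$ and always passing to a subsimplex with infinitely many descendants, we obtain an infinite nested sequence of selected simplices. By normality and Observation 2, some member $S$ of it, generated after iteration $K$, satisfies

$$h(\omega(S))<\beta(S)+\eta\le f^*+\eta\le UB+\delta .$$

So Step 2 runs a local search from $\omega(S)$, and by (3.7) the vertex $y$ returned has $h(y)=f^*$. As $UB$ is not lowered, $\gamma=UB=f^*$, and Step 4 is entered with $y\in G$.

If $G\subseteq V(P)$, then Step 5 adds a cut, because $y\in Q$. Otherwise, by (2.2), a point $z\in G\setminus V(P)$ satisfies $h(z)=f^*\le f(z)<h_2(z)$, so $h\ne h_2$ and Step 4 changes $h$. Both outcomes contradict the choice of $K$. □

## 4. Variants of the algorithm

Throughout this section $f:R^n\to R$ is concave. We first show that, when only $f$ is used for the cuts, two requirements of Algorithm 1 are superfluous.

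**PROPOSITION 1** *Suppose that all cuts are generated with $f$. Then $G\cap V(Q)\subseteq V(P)$ whenever Step 5 is reached. If, in addition, the subdivision strategy is normal, the algorithm stops after finitely many iterations with $UB=f^*$, even if Step 7 selects an arbitrary simplex of $\mathcal M$.*

*Proof.* The induction in Observation 1 now works with $f$ in place of $h$. So a local search can return a point $z\notin V(P)$ only if $f(z)\ge UB$, and this inequality persists as $UB$ decreases. By (2.2), such a point is not in $G$ when $h=h_2$. Hence Step 4 always ends with $G\subseteq V(P)$. Since $Q=P$ after Step 3, the first claim follows.

The proof that $UB=f^*$ at termination does not involve the selection rule. In an infinite run, fix $K$ as in Theorem 1. Choose $\eta\in(0,\delta]$ so that no vertex of $Q$ has its $h$-value in $(UB,UB+\eta)$. Every selected simplex has $\beta(S)<UB$, so normality gives a simplex $S$, generated after iteration $K$, with $h(\omega(S))<UB+\eta$. The local search from $\omega(S)$ returns a vertex $y$ with $h(y)\le UB$. As neither $UB$ nor $h$ changes, Step 4 is entered and ends with $y\in G\subseteq V(P)$. Then Step 5 adds a cut, a contradiction. □

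For cuts generated with $h$, we have not been able to verify that $G\cap V(Q)\subseteq V(P)$ holds automatically while $UB>f^*$. If other vertices of $Q$ may be cut, then $Q$ might never become fixed, and Definition 1 says nothing about such a run. We make no claim in that case under Definition 1 alone. The following form of normality, which is the one used in the proof of [6, Proposition 1], is sufficient.

**DEFINITION 2** A subdivision strategy is *normal along the run* if, whenever $h$ remains fixed from some iteration on, (2.6) holds for every infinite nested sequence generated by it, with $\omega(S_t)$ and $\beta(S_t)$ as computed in Step 2.

Bisection is an example. Its nested sequences shrink to a point [5], $h$ is continuous, and both terms in (2.6) lie between the minimum and the maximum of $h$ over $S_t$.

**PROPOSITION 2** *Let Step 5 add a cut at an arbitrary point of $G\cap V(Q)$ whenever this set is nonempty, and let the subdivision strategy be normal along the run. Then the algorithm stops after finitely many iterations with $UB=f^*$. The same holds if, in addition, Step 4 is omitted, provided that every vertex created by a cut has $f$-value greater than $f^*$.*

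The last statement is [6, Theorem 1], with normality understood as in Definition 2.

*Proof.* Observations 1 and 2 hold with the same proofs. So, in an infinite run, $UB$ and $h$ are eventually fixed.

If $UB=f^*$, only vertices of $P$ are cut from then on. Indeed, Step 4 ends with $G\subseteq V(P)$ because $h_2>f^*$ on $P\setminus V(P)$; if Step 4 is omitted, the assumption on the created vertices gives $G\cap V(Q)\subseteq V(P)$. Thus $Q$ is eventually fixed too. As in Theorem 1, a later local search returns a vertex of $Q$ with value $f^*$. This causes a further cut, a contradiction.

If $UB>f^*$, note that $Q$ can only shrink from then on. So the bound computed for a new simplex in Step 2 does not exceed its bound at the time of selection, which is at most $f^*$. Applying (2.6) to an infinite nested sequence gives arbitrarily late simplices $S$ with $h(\omega(S))<UB$. The local search from such a point lowers $UB$, again a contradiction. □

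**REMARK 2** The proof of Theorem 1 uses only the following properties of the simplices and their bounds:

- the initial set contains $P$, and each selected set is replaced by finitely many subsets covering it;
- $\beta(S)$ is determined by $S$, $h$ and $Q$, and satisfies (2.4);
- $\omega(S)\in Q$ whenever $\beta(S)$ is finite.

The theorem therefore holds for rectangles or any other partition sets, provided that such bounds are available for $h_0,h_1,h_2$ and that the subdivision is normal for them. An extension of this kind was suggested in the conclusion of [6].

## 5. Conclusion

The finiteness of the algorithm of Locatelli and Thoai under a normal subdivision strategy has been derived directly from the definition of normality. With cuts at vertices of $P$, the data of the algorithm change only finitely often, while an infinite run would always produce a further change. The same reasoning frees the order of selection when the cuts are generated with $f$, and it allows cuts at other vertices when the strategy is normal along the run.

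## References

1. Al-Khayyal, F.A. and Sherali, H.D. (2000) On finitely terminating branch-and-bound algorithms for some global optimization problems, *SIAM Journal on Optimization* 10: 1049–1057.
2. Benson, H.P. (1985) A finite algorithm for concave minimization over a polyhedron, *Naval Research Logistics Quarterly* 32: 165–177.
3. Benson, H.P. and Sayin, S. (1994) A finite concave minimization algorithm using branch and bound and neighbor generation, *Journal of Global Optimization* 5: 1–14.
4. Horst, R. (1976) An algorithm for nonconvex programming problems, *Mathematical Programming* 10: 312–321.
5. Horst, R. and Tuy, H. (1996) *Global Optimization: Deterministic Approaches*, third edition, Springer-Verlag, Berlin.
6. Locatelli, M. and Thoai, N.V. (2000) Finite exact branch-and-bound algorithms for concave minimization over polytopes, *Journal of Global Optimization* 18: 107–128.
7. Meyer, C. (2011) A simple finite simplicial covering algorithm for concave minimization over a polytope, *Les Cahiers du GERAD* G-2011-01.
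8. Nast, M. (1996) Subdivision of simplices relative to a cutting plane and finite concave minimization, *Journal of Global Optimization* 9: 65–93.
9. Shectman, J.P. and Sahinidis, N.V. (1998) A finite algorithm for global minimization of separable concave programs, *Journal of Global Optimization* 12: 1–36.
10. Tuy, H. (1964) Concave programming under linear constraints, *Soviet Mathematics* 5: 1437–1440.
11. Tuy, H. (1991) Normal conical algorithm for concave minimization over polytopes, *Mathematical Programming* 51: 229–245.
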